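\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Square Law for Sybil-Proof Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the bidders in a combinatorial auction can enter under as many names as they like. Efficiency is then impossible, and we ask how much welfare a randomized mechanism can keep. Bidders are risk neutral and have arbitrary monotone valuations. Mechanisms are symmetric, individually rational and pay no subsidies.

Let values lie in $[0,1]$, and suppose that some allocation gives $k$ bidders the values $a_1,\dots,a_k$. We give a Sybil-proof mechanism with welfare at least $\sum_i a_i^2$. Our main theorem is a converse. Once the number of items exceeds a quasi-polynomial in $k$, every Sybil-proof mechanism has such an instance with welfare at most $3\sum_i a_i^2+O(1)$. Moreover, in a guarantee that holds for every number of items, the function $a^2$ cannot be raised at one value without being lowered at another.

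For unbounded values, the best fraction of the optimal $k$-winner welfare that can be guaranteed for every number of items is $O(1/\sqrt k)$, even if identities have a fixed finite cost. With free identities, $\Omega(1/\sqrt{k\log k})$ is attained, while lotteries over deterministic Sybil-proof mechanisms reach only $\Theta(1/k)$.
\end{abstract}

\section{Introduction}

A mechanism that cannot verify identities must give up some welfare. Mazorra and Della Penna \cite{MDP} computed this cost of Sybils for reward sharing and cake cutting. Their optimal mechanisms \emph{shrink the pie}: they withhold enough of the good that a second identity never pays off. With $n$ players and no payments, only a fraction $n/2^{n-1}$ survives in the worst case.

It is natural to hope that money removes this loss. For one item it does, since the second-price auction is Sybil-proof. For several items with complementarities it does not \cite{YSM}, and the known worst-case bounds concern deterministic mechanisms \cite{Iwasaki,GC}. They therefore do not cover pie shrinking, which for indivisible goods is a lottery.

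We show that pie shrinking is unavoidable in auctions with many items, and we find its exact rate. When values lie in $[0,1]$, a simple Sybil-proof mechanism serves a winner of value $a$ with probability $a$. No Sybil-proof mechanism improves on the resulting guarantee. In effect, Sybils replace the sum of the winners' values by the sum of their squares.

\subsection{Simple Example}\label{sec:example}

The following attack is of the kind found in \cite{YSM}. There are two items, and an opponent bids $z$ for the pair. A player who also values the pair at $z$ earns nothing by bidding truthfully. If she bids $z$ on each item under two names, the Vickrey--Clarke--Groves (VCG) mechanism gives her both items for free.

Let us try to repair this by serving a winning bid $z$ only with probability $\rho(z)$, using one coin for all winners. Put $g(z)=\int_0^z\rho$. Each of her identities would be selected with any positive bid, so truthfulness \cite{Myerson} makes each pay $z\rho(z)-g(z)$. The attack now earns $2g(z)-zg'(z)$. It is unprofitable for all $z$ exactly when $g(z)/z^2$ is nondecreasing. Since $\rho(1)\le1$, this forces $g(z)\le z^2/2$, with equality for $\rho(z)=z$.

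This calculation covers one narrow family of mechanisms. A general mechanism could toss separate coins for the two identities, let the opponent win part of the time, or shrink the pie only where the bids look suspicious. Our main theorem shows that in the worst case none of this helps.

\subsection{Related Literature}

Yokoo, Sakurai and Matsubara \cite{YSM} proved that no Sybil-proof (false-name-proof) combinatorial auction is efficient. Deterministic Sybil-proof mechanisms are characterized in \cite{Yokoo,Todo}. The closest quantitative result is due to Iwasaki et al.\ \cite{Iwasaki}. They show that a deterministic symmetric mechanism on $m$ items that satisfies an independence axiom has worst-case efficiency at most $2/(m+1)$, and they attain this ratio for single-minded bidders. Guo and Conitzer \cite{GC} obtain $1/m$ when identities can also be withdrawn. Our bounds allow randomization and use no independence axiom. They are stated in terms of the number of winners, not the number of items.

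Other work keeps VCG and weakens the solution concept \cite{AV,GLT,GT}, or treats special environments such as cost sharing \cite{Mazorra} and budgeted auctions for divisible goods \cite{Zhang}. Costly identities were studied for voting in \cite{WC} and for general games in \cite{MDP}, whose model we use.

We borrow several tools. Pan, Mazorra, Schlegel and Mamageishvili \cite[Lemma~1]{Pan} use the fact that a high bidder for one item can flood the auction with copies of a lower bid. Lemma~\ref{lem:flood} adapts their argument to bundles. Our mechanisms apply VCG payments to a restricted set of lotteries, as in \cite{DD}. Serving a bid $z$ with probability $z$ for an expected fee of $z^2/2$ is the random-price method of \cite{BDM}.

\subsection{Our contributions}

All results concern the model of Section~\ref{sec:model}: risk-neutral players, and symmetric, individually rational mechanisms without subsidies.

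\begin{itemize}
\item For values in $[0,1]$ we give a Sybil-proof mechanism with welfare at least $\sum_i a_i^2$, where the $a_i$ are the values in any allocation. If each identity costs $c\le1$, a variant keeps a fraction $\sqrt c$ of the optimal welfare (Proposition~\ref{prop:quad}).

\item We prove a matching bound for all Sybil-proof mechanisms with sufficiently many items. Take any number of bidders who want large disjoint bundles. Background bids of bounded total value can hold each bidder of value $a$ to a utility of essentially $a^2/2$ (Theorem~\ref{thm:main}). Hence the sum of squares is the best guarantee for every vector of values, up to a factor $3$ and an additive constant. It is also undominated, with no loss in the constant (Corollaries~\ref{cor:vector} and~\ref{cor:exact}).

\item For unbounded values, a constant fraction of the $\ell_p$ norm of the winners' values can be guaranteed for every number of items if $p>2$, and cannot if $p<2$. The cost of Sybils with $k$ winners is thus $\sqrt k$, up to a factor $O(\sqrt{\log k})$. The impossibility holds for every finite identity cost that does not grow with the values (Theorem~\ref{thm:unbounded} and Proposition~\ref{prop:lp}).

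\item With more than $k^2$ items and unbounded values, a lottery over deterministic Sybil-proof mechanisms guarantees only the largest of the $k$ values, up to a factor $5$ (Proposition~\ref{prop:universal}).
\end{itemize}

The instances behind Theorem~\ref{thm:main} use quasi-polynomially many items and far more identities. We do not determine the optimal ratio as a function of the number of items alone, or of the number of identities alone. We also ignore running time.

\subsection{Organization of the paper}

Section~\ref{sec:model} gives the model and the quadratic mechanism. Section~\ref{sec:lower} presents the main theorem and its construction. Section~\ref{sec:unbounded} treats unbounded values and identity costs, and Section~\ref{sec:universal} treats lotteries over deterministic mechanisms. All proofs are in the appendix.

\subsection{Notation}

The set of items is $M$, and $m=|M|$. A \emph{profile} is a finite list of bids, one for each identity. We write $P+Q$ for the concatenation of two profiles, $T\cdot P$ for $T$ copies of $P$, and $P-j$ for $P$ without identity $j$. For a nonempty bundle $X$, the single-minded valuation $(X,z)$ equals $z$ on supersets of $X$ and $0$ elsewhere. An identity \emph{gets} $X$ if its bundle contains $X$, and a bid $(X,z)$ \emph{wins} if it gets $X$. Logarithms are natural.

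\section{Sybil-Proof Auctions}\label{sec:model}

\subsection{Preliminary}

A \emph{valuation} is a monotone function $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$, and a bid is a reported valuation. In the \emph{bounded domain}, all valuations and bids satisfy $v(M)\le1$. In the \emph{unbounded domain} there is no such restriction. Players maximize expected value minus expected payment.

A \emph{mechanism} assigns to each profile $P=(b_j)_j$ random disjoint bundles $(Z_j)_j$ and expected payments $(\tau_j)_j$ with
\begin{equation}\label{eq:ir}
0\le \tau_j\le \E\, b_j(Z_j).
\end{equation}
It is \emph{symmetric}: reordering the bids reorders the payments and the joint law of the bundles in the same way. Its welfare is $\W(P)=\E\sum_j b_j(Z_j)$. We write $u(v\mid P)$ for the utility of a player who bids her valuation $v$ under one name against $P$.

A vector $a\in\mathbb R_+^k$ is \emph{attainable} in $P$ if some allocation gives $k$ distinct identities the values $a_1,\dots,a_k$. We write $\OPT_k(P)$ for the largest welfare of an allocation with at most $k$ winners. For $k\ge m$ this is the optimal welfare $\OPT(P)$.

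\subsection{Symmetric mechanisms with Sybils}

As in \cite{MDP}, let $C(x,y)$ be the cost of using $x$ identities when the other players use $y$. A mechanism is \emph{Sybil-proof for the cost $C$} if, for every valuation $v$, every profile $P$ and every nonempty list of bids $L$,
\begin{equation}\label{eq:sp}
u(v\mid P)-C(1,|P|)\ \ge\ \E\, v\Big(\bigcup_{j\in L}Z_j\Big)-\sum_{j\in L}\tau_j-C(|L|,|P|),
\end{equation}
where the right side refers to the profile $P+L$. \emph{Sybil-proof} without qualification means $C=0$.

The case $|L|=1$ is truthfulness. Together with \eqref{eq:ir} it gives three facts that we use without comment:
\begin{itemize}
\item $0\le u(v\mid P)\le v(M)$;
\item $u(v\mid P)\le u(v'\mid P)$ if $v\le v'$ pointwise;
\item $u((X,z')\mid P)\le u((X,z)\mid P)+z'-z$ if $z\le z'$.
\end{itemize}

A mechanism is \emph{neutral} if it commutes with permutations of the items. Any mechanism can be made neutral by relabelling the items uniformly at random before running it. This preserves \eqref{eq:ir} and \eqref{eq:sp}. The new welfare on $P$ is the average of the old welfare over the relabellings of $P$. So it suffices to prove upper bounds on worst-case welfare for neutral mechanisms.

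\subsection{Quadratic pie shrinking}

Fix $c\in[0,1]$, and put $\rho(z)=\max\{z,\sqrt c\}$ and $g(z)=\int_0^z\rho$ for $z\in[0,1]$. With free identities, $\rho(z)=z$ and $g(z)=z^2/2$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Quadratic mechanism}
\begin{enumerate}
\item Choose an allocation $(S_j)_j$ that maximizes $\sum_j g(b_j(S_j))$, uniformly among the maximizers. Let $\Phi(P)$ be the maximum and $z_j=b_j(S_j)$.
\item Draw one number $\xi$ uniformly from $[0,1]$. Identity $j$ receives $S_j$ if $\xi\le\rho(z_j)$, and nothing otherwise.
\item Charge $\tau_j=z_j\rho(z_j)-\big(\Phi(P)-\Phi(P-j)\big)$ in expectation.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:quad}
On the bounded domain, the quadratic mechanism is Sybil-proof for the cost $C(x,y)=cx$. If $c=0$, then $\W(P)\ge\sum_i a_i^2$ for every $a$ attainable in $P$. For every $c$, $\W(P)\ge\sqrt c\cdot\OPT(P)$.
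\end{proposition}

When $c>0$, participation is taken as given and welfare is gross of identity costs. When $c=0$, the reason for Sybil-proofness is simple. An extra identity of value $z$ can lower its owner's main VCG payment by at most $z^2/2$, and it pays a fee of exactly $z^2/2$.

\section{Lower Bound on the Cost of Sybils}\label{sec:lower}

Consider a \emph{crowd} of $k$ single-minded bidders who want disjoint bundles, so that all of them could be served. We add background bids whose total value does not grow with $k$. These bids force every Sybil-proof mechanism to shrink the pie for every member of the crowd.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $\kappa_\varepsilon$ with the following property. Let $k\ge1$, $\gamma\in(0,1/2]$ and $m\ge k\exp(\kappa_\varepsilon\log^6(1/\gamma))$. Then there are disjoint bundles $S_1,\dots,S_k$ and a finitely supported random profile $\mathcal H$ in the bounded domain such that:
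\begin{enumerate}
\item In every allocation, the bids of $\mathcal H$ have total value at most $\kappa_\varepsilon$, and at most $\kappa_\varepsilon\log^5(1/\gamma)$ of them have positive value.
\item For every neutral Sybil-proof mechanism on the bounded domain, every $a\in[0,1]^k$ and every $i$,
\[
\E\,u\Big((S_i,a_i)\ \Big|\ \mathcal H+\sum_{j\ne i}(S_j,a_j)\Big)\ \le\ (1+\varepsilon)\frac{a_i^2}{2}+\gamma .
\]
\end{enumerate}
\end{theorem}

\subsection{Optimality of the sum of squares}

\begin{corollary}\label{cor:vector}
There is an absolute constant $\kappa$ such that the following holds for $k\ge2$ and $m\ge\exp(\kappa\log^6k)$. For every Sybil-proof mechanism on the bounded domain and every $a\in[0,1]^k$, there is a profile $P$ in which $a$ is attainable and $\W(P)\le3\sum_i a_i^2+\kappa$.
\end{corollary}

The constant $1/2$ in Theorem~\ref{thm:main} gives a sharper statement. Call a continuous function $\psi:[0,1]\to\mathbb R_+$ a \emph{guarantee} if there are a sequence $\ell_k=o(k)$ and, for each $m$, a Sybil-proof mechanism on the bounded domain such that
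\[
\W(P)\ge\sum_{i=1}^k\psi(a_i)-\ell_k\qquad\text{whenever }a\in[0,1]^k\text{ is attainable in }P.
\]
Without Sybils, VCG would give $\psi(a)=a$.

\begin{corollary}\label{cor:exact}
Every guarantee satisfies $\int_0^z\psi(a)\,\frac{da}{a}\le\frac{z^2}{2}$ for all $z\in[0,1]$. The guarantee $\psi(a)=a^2$ of the quadratic mechanism attains equality for all $z$. In particular, it is the only guarantee with $\psi(a)\ge a^2$ everywhere.
\end{corollary}

\subsection{The background bids}\label{sec:construction}

Fix integers $R\ge1$ and $N\ge2$, numbers $\eta_1,\dots,\eta_R\in(0,1/2]$, and positive values $\delta_0,\dots,\delta_R$. We require
\[
\delta_{r-1}\le\delta_r^+\le1,\qquad\text{where }\delta_r^+:=(1+\eta_r^2)\delta_r .
\]
Choose disjoint bundles $B_1,\dots,B_R$ with $|B_r|=N^r$, and subsets $K_r\subset B_r$ with $|K_r|=N^{r-1}$. Level $r$ of the background has two parts.

\begin{itemize}
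\item The \emph{guard} $h_r$ bids $\delta_r$ for any bundle containing $B_r$. It bids $(1-\eta_r)\delta_r$ for any other bundle containing $K_r$, and $0$ for the rest.
\item The list $D_r$ of \emph{decoys} contains the bid $(Y,\theta_r)$ for every $Y$ with $K_r\subset Y\subseteq M$ and $|Y|=N^r$. Here $\theta_r=(1-\frac1N)(1-\eta_r)\delta_r$.
\end{itemize}

Let $T_1,\dots,T_R$ be independent and uniform on $\{2^1,2^2,\dots,2^{2N^2}\}$, and put
\[
\mathcal H_r=\sum_{t\le r}\,(h_t+T_t\cdot D_t).
\]

A guard outbids its decoys. If they won often, the guard's owner could take their share by copying them. So they rarely win, and any player can submit them almost for free.

\begin{lemma}\label{lem:flood}
Fix a Sybil-proof mechanism on the bounded domain, a level $r$ and a profile $Q$. In the profile $Q+h_r+T_r\cdot D_r$, the bids of $T_r\cdot D_r$ pay at most $1/N$ in total, in expectation over $T_r$.
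\end{lemma}

The next lemma is the core of the proof. Say that a profile \emph{ignores} a set $Y$ if each of its bids satisfies $b(S)=b(S\setminus Y)$ for all $S$. Define
\begin{equation}\label{eq:F}
F_0=\delta_0,\qquad F_r=\frac{F_{r-1}+\delta_r^+-\delta_{r-1}}{1+2\eta_r^2/(1+\eta_r)} .
\end{equation}

\begin{lemma}\label{lem:step}
Fix a neutral Sybil-proof mechanism on the bounded domain, and let $0\le r\le R$. Let $X$ be a set of $N^r$ items disjoint from $B_1,\dots,B_r$, and let $P$ be a fixed profile that ignores $X\cup B_1\cup\dots\cup B_r$. Then
\[
\E\,u\big((X,\delta_r)\mid P+\mathcal H_r\big)\le F_r+\frac{2r}{N}.
\]
\end{lemma}

If $\delta_r^+=\delta_{r-1}$, the value falls by a factor $1+\eta_r^2$ while the utility bound falls by a factor close to $1+2\eta_r^2$. This is where the exponent $2$ comes from.

The proof differs from Section~\ref{sec:example} in two ways. First, the attacker there needs both identities to be served together, which a mechanism can prevent by using separate coins. Here she needs only one bundle, for which she competes with $N-1$ interchangeable rivals. Her second identity is a guard whose only role is to remove those rivals. Second, a mechanism could shrink the pie only for a bundle surrounded by such rivals. The decoys prevent this: they include the rivals, and they surround every other bundle in the same way.

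\section{Unbounded Values and Identity Costs}\label{sec:unbounded}

Without a bound on values, the square law becomes a statement about the Euclidean norm. It also becomes insensitive to the cost of identities.

\begin{theorem}\label{thm:unbounded}
There is an absolute constant $\kappa'$ such that the following holds for $k\ge2$ and $m\ge\exp(\kappa'\log^6k)$. Consider a mechanism on the unbounded domain that is Sybil-proof for some finite cost function $C(x,y)$. For every nonzero $a\in\mathbb R_+^k$ there are $\lambda>0$ and a profile $P$ in which $\lambda a$ is attainable and
\[
\W(P)\le\kappa'\,\|\lambda a\|_2 .
\]
In particular, $\W(P)\le\kappa'\,\OPT_k(P)/\sqrt k$ for some $P$ with $\OPT_k(P)>0$.
\end{theorem}

In these profiles no allocation gives positive value to more than $k+O(\log^5k)$ identities. The theorem also compares the two ends of the model of \cite{MDP}. An infinite cost for a second identity permits full efficiency, but every finite cost function leaves a worst-case loss of order at least $\sqrt k$.

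The exponent in Theorem~\ref{thm:unbounded} is tight. Fix $p>2$, and put $q=p/(p-1)$, $\sigma=(p-2)/(3p)$ and $\beta=\sigma^{1/p}$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The $\ell_p$ mechanism}
\begin{enumerate}
\item Allow two kinds of outcome. The first gives all items to one identity. The second fixes an allocation $(S_j)_j$ and numbers $\rho_j\ge0$ with $\|\rho\|_q\le\beta$, draws one uniform $\xi\in[0,1]$, and gives $S_j$ to $j$ if $\xi\le\rho_j$.
\item Choose an outcome of maximum reported expected welfare $\Phi(P)$, uniformly among the maximizers. If all bids are zero, allocate nothing.
\item Charge $j$ the amount $\Phi(P-j)$ minus the reported expected welfare of the other identities.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:lp}
For $p>2$, the $\ell_p$ mechanism is Sybil-proof on the unbounded domain, and $\W(P)\ge\beta\|a\|_p$ for every $a$ attainable in $P$. For $k\ge3$ and $\frac1p=\frac12-\frac1{2\log k}$, it satisfies $\W(P)\ge\OPT_k(P)/(3\sqrt{k\log k})$.
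\end{proposition}

We leave open whether a constant fraction of $\|a\|_2$ itself can be guaranteed on the unbounded domain. A positive answer would remove the factor $\sqrt{\log k}$.

\section{Lotteries over Deterministic Mechanisms}\label{sec:universal}

Both mechanisms above are Sybil-proof only in expectation over $\xi$. We now show that this is essential.

A \emph{deterministic Sybil-proof rule} assigns an allocation and payments to each list of bids. It satisfies \eqref{eq:ir} and \eqref{eq:sp} with $C=0$ for every ordering of the bids. It may use the order to break ties, but $u(v\mid P)$ must not depend on the order. A mechanism is \emph{universally Sybil-proof} if it draws such a rule independently of the bids. The second-price auction for the bundle $M$ is an example, and it has welfare at least $\|a\|_\infty$ for every attainable $a$.

\begin{proposition}\label{prop:universal}
Let $m\ge k^2+1$, and consider a universally Sybil-proof mechanism on the unbounded domain. For every nonzero $a\in\mathbb R_+^k$ there is a profile $P$ of single-minded bids in which $a$ is attainable and $\W(P)\le5\|a\|_\infty$.
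\end{proposition}

With unrestricted values and items, the three regimes thus have three critical norms: $\ell_1$ with verified identities, $\ell_2$ with Sybil-proofness in expectation, and $\ell_\infty$ with universal Sybil-proofness.

\appendix
\section{Appendix}

\subsection{Proofs}

\head{Proof of Proposition~\ref{prop:quad}.}
Put $\varphi(z)=z\rho(z)-g(z)$. For $z\le\sqrt c$ we have $g(z)=z\sqrt c$ and $\varphi(z)=0$. For $z\ge\sqrt c$ we have $g(z)=(z^2+c)/2$ and $\varphi(z)=(z^2-c)/2$. Hence $\varphi\ge0$ and $g-\varphi\le c$. In any profile $Q$, the payment can be written as
\[
\tau_j=\varphi(z_j)+\Big(\Phi(Q-j)-\sum_{i\ne j}g(z_i)\Big),
\]
and the bracket is nonnegative. Since also $\Phi(Q)\ge\Phi(Q-j)$, condition \eqref{eq:ir} holds. The truthful utility is $u(v\mid P)=\Phi(P+v)-\Phi(P)$.

Let a player with valuation $v$ use identities $1,\dots,t$ against $P$. Fix the chosen allocation, and number her identities so that $z_1$ is largest. Let $S=S_1\cup\dots\cup S_t$, and let $A$ be the sum of $g(z_i)$ over the identities of $P$. She receives a subset of $S$ when $\xi\le\rho(z_1)$, and nothing otherwise. Because $\Phi$ does not decrease when bids are added, her payments satisfy
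\[
\tau_1\ge\varphi(z_1)+\Phi(P)-A-\sum_{j=2}^tg(z_j),\qquad \tau_j\ge\varphi(z_j)\quad(j\ge2).
\]
So her payoff before identity costs is at most
\[
\rho(z_1)v(S)-\varphi(z_1)+A-\Phi(P)+(t-1)c .
\]
By convexity of $g$,
\[
\rho(z_1)v(S)-\varphi(z_1)=g(z_1)+g'(z_1)(v(S)-z_1)\le g(v(S)).
\]
Also $g(v(S))+A\le\Phi(P+v)$. This proves \eqref{eq:sp}.

If $c=0$, the welfare is $\sum_jz_j^2=2\Phi(P)\ge\sum_ia_i^2$. In general $z\rho(z)\ge g(z)\ge z\sqrt c$, so $\W(P)\ge\Phi(P)\ge\sqrt c\cdot\OPT(P)$. \hfill$\square$

\head{Proof of Lemma~\ref{lem:flood}.}
Drop the index $r$ and put $\theta'=(1-\eta)\delta$, so that $\theta'-\theta=\theta'/N$. Let $u_i=u(h\mid Q+2^i\cdot D)$. Let $w_i$ be the probability that some bid of $2^i\cdot D$ wins in the profile $Q+h+2^i\cdot D$. The guard and all decoys need $K$, so at most one of them has positive value in any allocation.

A player with valuation $h$ who faces $Q+2^{i-1}\cdot D$ can submit $h$ together with $2^{i-1}\cdot D$. By symmetry, one of her decoys wins with probability $w_i/2$. In that event her identity $h$ has value $0$, and she has value at least $\theta'$. By \eqref{eq:ir}, her decoys pay at most $\theta w_i/2$. Therefore
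\[
u_{i-1}\ge u_i+\frac{\theta'}{2N}\,w_i .
\]
Sum over $i=1,\dots,2N^2$ and use $0\le u_i\le1$. This gives $\theta'\sum_iw_i\le2N$, so the average of $\theta w_i$ is at most $1/N$. By \eqref{eq:ir}, $\theta w_i$ bounds the total payment of $2^i\cdot D$. \hfill$\square$

\head{Proof of Lemma~\ref{lem:step}.}
We use induction on $r$. For $r=0$ the utility is at most $\delta_0=F_0$. Let $r\ge1$, and write $\eta,\delta,\delta^+,\theta,h,B,K,D,T$ for the objects of level $r$. Put
\[
Q=P+\mathcal H_{r-1},\qquad U=\E\,u\big((X,\delta)\mid Q+h+T\cdot D\big).
\]
We must bound $U$. Every permutation of $X\cup B$ leaves $Q$ unchanged up to order. Indeed, $P$ and the earlier guards ignore these items, and each $D_t$ is invariant under all permutations that fix $K_t$.

Partition $X$ into sets $Y_0,\dots,Y_{N-1}$ of size $N^{r-1}$. Let $\pi$ be an involution of the items that exchanges $X$ with $B$ and $Y_0$ with $K$, and fixes all other items. Let $f$ be the image of $h$ under $\pi$. Thus $f$ bids $\delta$ for $X$ and $(1-\eta)\delta$ for $Y_0$. Define the list $V$ of \emph{rivals} by
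\[
X_j=(X\setminus Y_j)\cup K,\qquad V=\sum_{j=1}^{N-1}(X_j,\theta).
\]
Each $X_j$ has $N^r$ items and contains both $K$ and $Y_0$. So $V$ is a sublist of $D$ and also of its image $\pi D$.

We study the profile $Q+f+h+V$. In it, let $x$ be the probability that $f$ gets $X$. Let $y_f\ge x$ be the probability that $f$ gets $Y_0$, and $y_h$ the probability that $h$ gets $K$. Let $\tau_f$ and $\tau_h$ be the payments of $f$ and $h$. All five quantities are averaged over $Q$.

\smallskip\noindent\emph{Step 1: together, $f$ and $h$ pay for $X$.}
Consider the profile $Q+V+(X,\theta)$. Swapping $Y_j$ with $K$ exchanges the bids $(X,\theta)$ and $(X_j,\theta)$ and preserves the rest of the profile. By neutrality, $(X,\theta)$ and the $N-1$ rivals all win with the same probability. They all need $Y_0$, so this probability is at most $1/N$. Hence $u((X,\theta)\mid Q+V)\le1/N$.

A player with valuation $(X,\theta)$ who faces $Q+V$ can instead submit $f$ and $h$. So $\theta x-\tau_f-\tau_h\le1/N$. Since $(1-\eta)\delta-\theta\le1/N$,
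\begin{equation}\label{eq:one}
(1-\eta)\delta x-\tau_f\le\tau_h+\frac2N .
\end{equation}

\smallskip\noindent\emph{Step 2: both $f$ and $h$ have utility at least $U':=U-1/N$.}
A player with valuation $f$ who faces $Q+h+V$ can submit $f$ together with the bids that complete $V$ to $T\cdot D$. The resulting profile is $Q+f+h+T\cdot D$. There the identity $f$ has expected utility at least $U$, because $f\ge(X,\delta)$. The added bids pay at most $1/N$ in expectation, by Lemma~\ref{lem:flood} applied to each realization of $Q+f$.

Likewise, a player with valuation $h$ who faces $Q+f+V$ can complete $V$ to $T\cdot\pi D$. The resulting profile is the image of the previous one under $\pi$, with $h$ in the role of $f$. By neutrality the same two bounds hold. Sybil-proofness now gives
\begin{align}
(1-\eta)\delta y_f+\eta\delta x-\tau_f&\ge U',\label{eq:A}\\
\delta y_h-\tau_h&\ge U'.\label{eq:B}
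\end{align}
In \eqref{eq:B} we used that the expected value of $h$ is at most $\delta y_h$.

\smallskip\noindent\emph{Step 3: the previous level limits what $f$ and $h$ are offered.}
Put
\[
\Gamma=F_{r-1}+\frac{2(r-1)}N+\delta^+-\delta_{r-1}.
\]
The induction hypothesis applies to the set $Y_0$ with the profile $P+h$, and to the set $K$ with the profile $P+f$. Hence
\[
\E\,u((Y_0,\delta^+)\mid Q+h)\le\Gamma,\qquad \E\,u((K,\delta^+)\mid Q+f)\le\Gamma .
\]
A player with valuation $(Y_0,\delta^+)$ who faces $Q+h$ can submit $f$ and $V$. The events that $f$ gets $Y_0$ and that the various rivals win are pairwise disjoint, and each gives her $Y_0$. A rival pays at most $\theta\le\delta^+$ times its winning probability, so the rivals contribute a nonnegative amount to her payoff. The same argument applies to $(K,\delta^+)$ submitting $h$ and $V$. Therefore
\begin{align}
(1+\eta^2)\delta y_f-\tau_f&\le\Gamma,\label{eq:C}\\
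(1+\eta^2)\delta y_h-\tau_h&\le\Gamma.\label{eq:D}
\end{align}

\smallskip\noindent\emph{Step 4: combining the inequalities.}
Multiply \eqref{eq:A} by $1+\eta$, subtract \eqref{eq:C}, and use $y_f\ge x$:
\[
(1+\eta)U'-\Gamma\ \le\ -2\eta^2\delta y_f+\eta(1+\eta)\delta x-\eta\tau_f\ \le\ \eta\big((1-\eta)\delta x-\tau_f\big).
\]
From \eqref{eq:B} and \eqref{eq:D} we get $\eta^2\tau_h\le\Gamma-(1+\eta^2)U'$. Multiply \eqref{eq:one} by $\eta^2$ and insert these two bounds:
\[
\eta\big((1+\eta)U'-\Gamma\big)\le\Gamma-(1+\eta^2)U'+\frac{2\eta^2}N .
\]
That is, $(1+\eta+2\eta^2)U'\le(1+\eta)\Gamma+2\eta^2/N$. Since $2\eta^2\le1$,
\[
U\le\frac{\Gamma}{1+2\eta^2/(1+\eta)}+\frac2N\le F_r+\frac{2r}N .
\]
This completes the induction. \hfill$\square$

\head{Proof of Theorem~\ref{thm:main}.}
\emph{Parameters.} Put $\eta=\varepsilon/10$ and $\delta_0=1/(1+\eta^2)$. For the first $R_0$ levels take $\eta_r=\eta$ and $\delta_r=\delta_0$, so that $\delta_r^+=1$. Then \eqref{eq:F} reads
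\[
F_r=\frac{F_{r-1}+\eta^2\delta_0}{1+2\eta^2/(1+\eta)} .
\]
This is a contraction with fixed point $(1+\eta)\delta_0/2$. Choose $R_0$, depending only on $\varepsilon$, such that $F_{R_0}\le(1+2\eta)\delta_0/2$.

For $r=R_0+t$ with $t\ge1$, take $\eta_r=\eta t^{-2/5}$ and $\delta_r=\delta_{r-1}/(1+\eta_r^2)$. Then $\delta_r^+=\delta_{r-1}$, and
\[
\frac{F_r/\delta_r^2}{F_{r-1}/\delta_{r-1}^2}=\frac{(1+\eta_r^2)^2}{1+2\eta_r^2/(1+\eta_r)}\le1+3\eta_r^3 .
\]
Since $\sum_tt^{-6/5}\le6$, it follows that
\begin{equation}\label{eq:Fbound}
F_r\le(1+2\eta)(1+\eta^2)e^{18\eta^3}\,\frac{\delta_r^2}2\qquad(r\ge R_0).
\end{equation}
Moreover $\delta_{R_0+t}\le\exp(-\eta^2t^{1/5}/2)$. So $\sum_r\delta_r$ is bounded in terms of $\varepsilon$ alone.

Let $R$ be the first index above $R_0$ with $\delta_R\le\gamma$, and let $N=\lceil2R/\gamma\rceil$. Then $R=O_\varepsilon(\log^5(1/\gamma))$. Take $S_1,\dots,S_k$ of size $N^R$, disjoint from each other and from all $B_r$. This needs at most $(k+2)N^R\le k\exp(O_\varepsilon(\log^6(1/\gamma)))$ items. Let $\mathcal H=\mathcal H_R$.

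\emph{Part 1.} All bids of level $r$ need $K_r$. So in any allocation at most one of them has positive value, and that value is at most $\delta_r$.

\emph{Part 2.} Let $P=\sum_{j\ne i}(S_j,a_j)$ and $\bar u(z)=\E\,u((S_i,z)\mid P+\mathcal H)$. Fix $r\le R$ and a set $X\subseteq S_i$ of size $N^r$. Lemma~\ref{lem:step} applies to $X$ and the profile $P'=P+\sum_{t>r}h_t$.

A player with valuation $(X,\delta_r)$ who faces $P'+\mathcal H_r$ can submit $(S_i,\delta_r)$ together with $\sum_{t>r}T_t\cdot D_t$. Apply Lemma~\ref{lem:flood} to each $t>r$, conditionally on the other multiplicities. It shows that these decoys cost her at most $(R-r)/N$ in expectation. Hence
\[
\bar u(\delta_r)\le F_r+\frac{2r}N+\frac{R-r}N\le F_r+\gamma .
\]

Three cases remain. If $a_i\le\delta_R$, then $\bar u(a_i)\le a_i\le\gamma$.

If $\delta_{r+1}<a_i\le\delta_r$ with $R_0\le r<R$, then $\delta_r\le(1+\eta^2)a_i$. By \eqref{eq:Fbound},
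\[
\bar u(a_i)\le(1+2\eta)(1+\eta^2)^3e^{18\eta^3}\,\frac{a_i^2}2+\gamma .
\]

If $a_i>\delta_0$, then $a_i-\delta_0\le\eta^2\delta_0$, and
\[
\bar u(a_i)\le F_{R_0}+\eta^2\delta_0+\gamma\le(1+2\eta+2\eta^2)(1+\eta^2)\frac{a_i^2}2+\gamma .
\]
In the last two cases the coefficient of $a_i^2/2$ is at most $e^{3\eta}\le1+\varepsilon$. \hfill$\square$

\head{Proof of Corollary~\ref{cor:vector}.}
We may assume that the mechanism is neutral. Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$ and $\gamma=1/k$, and let $P=\mathcal H+\sum_i(S_i,a_i)$. The vector $a$ is attainable in $P$. Let $x_i$ be the probability that $(S_i,a_i)$ wins, averaged over $\mathcal H$.

If $a_i\le1/2$, a player with valuation $(S_i,2a_i)$ earns at least $a_ix_i$ by bidding $(S_i,a_i)$. The theorem then gives $a_ix_i\le3a_i^2+1/k$. If $a_i>1/2$, then $a_ix_i\le2a_i^2$. So $\E\,\W(P)\le3\sum_ia_i^2+1+\kappa_{1/2}$, and some realization of $\mathcal H$ satisfies this bound. \hfill$\square$

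\head{Proof of Corollary~\ref{cor:exact}.}
We may assume that the mechanisms are neutral. Fix $0<z_0<z\le1$, $\varepsilon$ and $\gamma$, and put $\Lambda=\log(z/z_0)$. Given $k$, take $m$ large enough for Theorem~\ref{thm:main}. Draw $a_1,\dots,a_k$ independently of each other and of $\mathcal H$, with density $1/(\Lambda a)$ on $[z_0,z]$. Let $P=\mathcal H+\sum_i(S_i,a_i)$.

Fix all bids except that of crowd member $i$, and let $x_i(a)$ be her winning probability when she bids $(S_i,a)$. By truthfulness, her utility is convex in $a$ and has $x_i(a)$ as a subgradient. So $\int_{z_0}^zx_i(a)\,da$ is at most her utility at value $z$. By the theorem, her expected contribution to welfare is at most $\Lambda^{-1}((1+\varepsilon)z^2/2+\gamma)$. Comparing with the guarantee,
\[
\frac k\Lambda\int_{z_0}^z\psi(a)\frac{da}a-\ell_k\ \le\ \E\,\W(P)\ \le\ \frac k\Lambda\Big((1+\varepsilon)\frac{z^2}2+\gamma\Big)+\kappa_\varepsilon .
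\]
Divide by $k$ and let $k\to\infty$. Then let $\varepsilon$, $\gamma$ and $z_0$ tend to $0$. This proves the inequality. The function $a^2$ is a guarantee by Proposition~\ref{prop:quad}, and it attains equality. The last claim follows from the case $z=1$ and continuity. \hfill$\square$

\head{Proof of Theorem~\ref{thm:unbounded}.}
Normalize $\|a\|_2=1$, so that $a\in[0,1]^k$. For $\lambda=1,2,\dots$ define a mechanism $\mathcal A_\lambda$ on the bounded domain. It multiplies the bids by $\lambda$, runs the given mechanism, and divides the payments by $\lambda$.

For each bounded profile, the lottery over allocations and the payment vector lie in a fixed compact set. By Tychonoff's theorem, the sequence $(\mathcal A_\lambda)$ has a cluster point $\mathcal A$ in the product topology. Symmetry and \eqref{eq:ir} are closed conditions, so $\mathcal A$ is a mechanism.

Fix $v$, $P$ and $L$. The mechanism $\mathcal A_\lambda$ violates the zero-cost inequality \eqref{eq:sp} by at most $|C(|L|,|P|)-C(1,|P|)|/\lambda$, which tends to $0$. Both sides of that inequality are continuous in the mechanism. Hence $\mathcal A$ is Sybil-proof.

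By Corollary~\ref{cor:vector}, there is a profile $P_0$ in which $a$ is attainable and $\mathcal A$ has welfare at most $\kappa+3$. Some $\mathcal A_\lambda$ then has welfare at most $\kappa+4$ on $P_0$. Multiply the bids of $P_0$ by this $\lambda$ to obtain $P$. For the last claim take $a=(1,\dots,1)$. \hfill$\square$

\head{Proof of Proposition~\ref{prop:lp}.}
Consider an allocation with nonzero value vector $z$. By H\"older's inequality, the unique best choice of $\rho$ is $\rho_j=\beta(z_j/\|z\|_p)^{p-1}$, with welfare $\beta\|z\|_p$. This gives $\W(P)\ge\beta\|a\|_p$.

For the stated $p$ we have $\sigma=1/(3\log k)$ and $\beta\ge\sqrt\sigma$. Also $\|a\|_p\ge k^{1/p-1}\|a\|_1=\|a\|_1/\sqrt{ek}$ when $a$ has at most $k$ entries. Since $3e<9$, the bound in terms of $\OPT_k$ follows.

The set of outcomes is closed under removing an identity, and under adding one that receives nothing. So \eqref{eq:ir} holds, $\Phi$ is monotone, and $u(v\mid P)=\Phi(P+v)-\Phi(P)$. In particular,
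\begin{equation}\label{eq:grand}
u(v\mid P)\ge\max\{0,\ v(M)-\Phi(P)\}.
\end{equation}
Since $p(1-3\sigma)=2$, the mean value theorem gives
\begin{equation}\label{eq:root}
(1-s)^{1/p}\ge1-s/2\qquad(0\le s\le3\sigma).
\end{equation}

Let a player with valuation $v$ submit a list $L$ of identities $1,\dots,t$ against $P$, and fix the chosen outcome. If nothing is allocated, her payoff is $0$. If the outcome is of the first kind, she either receives nothing or pays at least $\Phi(P)$. By \eqref{eq:grand} she does not gain.

Suppose that the outcome is of the second kind, and scale all values so that $\Phi(P+L)=1$. Then $\|z\|_p=1/\beta$. Every $z_j$ is at most $1$, because outcomes of the first kind were available. Put $s_j=\sigma z_j^p$. Then
\[
\sum_js_j=1,\qquad s_j=\rho_jz_j=(\rho_j/\beta)^q,\qquad s_j\le\rho_j\le\sigma<\tfrac13 .
\]
Number her identities so that $\rho_1$ is largest. Put $S=S_1\cup\dots\cup S_t$ and $\bar s=s_2+\dots+s_t$. Her expected value is at most $\rho_1v(S)$. By \eqref{eq:root} and monotonicity of $\Phi$,
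\[
\tau_j\ge(1-s_j)^{1/p}-(1-s_j)\ge s_j/2,\qquad \tau_1\ge\Phi(P)-(1-s_1).
\]

If $\bar s\ge2\sigma$, she pays at least $\sigma\ge\rho_1\Phi(P)$. Her payoff is then at most $\rho_1(v(M)-\Phi(P))$, and \eqref{eq:grand} applies.

If $\bar s<2\sigma$, consider the following outcome for $P+v$. She receives $S$ with probability $\rho_1$. The identities of $P$ keep their bundles, and their probabilities are multiplied by $\big(\frac{1-s_1}{1-s_1-\bar s}\big)^{1/q}$. The new probability vector has $q$-norm $\beta$. Since $\bar s/(1-s_1)\le3\sigma$, \eqref{eq:root} gives
\[
\Phi(P+v)\ge\rho_1v(S)+(1-s_1)\Big(1-\frac{\bar s}{1-s_1}\Big)^{1/p}\ge\rho_1v(S)+1-s_1-\frac{\bar s}2 .
\]
Her payoff from $L$ is at most $\rho_1v(S)+1-s_1-\Phi(P)-\bar s/2$, which is at most $u(v\mid P)$. \hfill$\square$

\head{Proof of Proposition~\ref{prop:universal}.}
Normalize $\|a\|_\infty=1$. Choose uniformly at random an item $o$ and disjoint bundles $S_1,\dots,S_k\subseteq M\setminus\{o\}$ of size $k$. Let
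\[
P=\sum_i(S_i,a_i)+(\{o\},4)+\sum_{e\ne o}(\{o,e\},3).
\]
It suffices to show that each deterministic Sybil-proof rule has expected welfare at most $5$ on $P$. Fix such a rule. We use two facts.

First, $u((X,z)\mid Q)=0$ whenever $Q$ contains $(X,z)$. Indeed, the two copies have equal utility, and at most one of them wins.

Second, no bid $(\{o,e\},3)$ wins in $P$, so these bids pay nothing. Otherwise a player with valuation $(\{o\},4)$ could earn at least $1$ by placing that bid against the rest of $P$. This would contradict the first fact.

Fix $i$, and put $Q=\sum_{j\ne i}(S_j,a_j)$ and $I=S_i\cup\{o\}$. For distinct $d,e\in I$, say that $d$ \emph{frees} $e$ if
\[
u\big((\{e\},4)\mid Q+(\{d\},4)+(\{d,e\},3)\big)\ge3 .
\]
Two items cannot free each other. If they did, the bids $(\{d\},4)$ and $(\{e\},4)$, placed together against $Q+(\{d,e\},3)$, would both win and pay at most $1$ each. A player with valuation $(\{d,e\},3)$ would then earn at least $1$, contrary to the first fact. So at most one item of $I$ frees all the others.

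Suppose that $(S_i,a_i)$ wins in $P$, and let $e\in S_i$. A player with valuation $(\{e\},4)$ who faces $Q+(\{o\},4)+(\{o,e\},3)$ can submit all the remaining bids of $P$. She gets $e$ and pays at most $1$. Thus $o$ frees every other item of $I$.

Conditionally on $I$ and on the bundles $S_j$ with $j\ne i$, the item $o$ is uniform in $I$. So $(S_i,a_i)$ wins with probability at most $1/(k+1)$. The expected welfare is at most $4+k/(k+1)<5$. \hfill$\square$

\end{document}
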